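\documentclass{article}
\usepackage[height=9in,width=6in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jopt}{J_{\mathrm{OPT}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\edge}{edge}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Enflo Type and Superlinear Lower Bounds for\\
Tensor Clustering with Relaxed Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
Tensor clustering partitions each dimension of an order-$m$ array so that the
resulting blocks are nearly constant. Jegelka, Sra and Banerjee showed that
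clustering the dimensions separately loses a factor $O(m)$ for metrics, and
stated that the loss stays linear for $\lambda$-relaxed metrics. We show that it
does not, and we determine the true dependence on $m$. Throughout, $m\ge2$ is
fixed and the numbers of clusters are part of the input. Unless
$\mathrm{P}=\mathrm{NP}$, the best polynomial-time factor for \emph{every}
efficiently computable $\lambda$-relaxed metric equals, up to constants
depending only on $\lambda$, the largest ratio of mean diagonal to mean edge of
an $m$-dimensional cube in the space. This is the quantity that defines Enflo
type. For real entries and the loss $|x-y|^p$, $p\ge2$, it is
$\Theta_p(m^{p/2})$. We also find the exact worst-case loss over all
$\lambda$-relaxed metrics. It is $2m-1$ for metrics and grows as
$m^{1+\log_2\lambda}$ in general. Every smaller factor is NP-hard on some finite
space, even with any constant factor more clusters. With such extra clusters,
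this loss is achieved within $1+\epsilon$ in polynomial time on every fixed
finite space.
\end{abstract}

\section{Introduction}
Clustering vectors around $k$ centers is NP-hard, but for many distance
functions it can be approximated within a constant. Tensor clustering asks for
more: all $m$ dimensions of an array are partitioned, and each resulting block
is represented by one value. The standard way to obtain a guarantee is to
cluster every dimension separately, with an algorithm of factor $\alpha$, and to
combine the partitions. This scheme has been considered in increasing
generality:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{Co-clustering} ($m=2$). Puolam\"aki et al.~\cite{phg} and
Anagnostopoulos et al.~\cite{adk} prove the factor $2\alpha$ for squared
Euclidean distance. The former also obtain $(1+\sqrt2)\alpha$ for binary
matrices under the $\ell_1$ norm, and the latter $3\alpha$ for $\ell_p$ norms.
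\item \emph{Tensor clustering.} Jegelka, Sra and Banerjee~\cite{jsb}, who call
the scheme CoTeC, prove $m\alpha$ for squared Euclidean distance (with $m$ padded
to a power of two) and $2m\alpha$ for all metrics.
\item \emph{Relaxed metrics}, where $d(x,y)\le\lambda(d(x,z)+d(z,y))$. These
include all powers of metrics. Footnote~3 of~\cite{jsb} states, without proof,
that the metric bound need only be multiplied by $\lambda$.
\end{itemize}

Much less is known about lower bounds. Exact co-clustering is
NP-hard~\cite{adk,bfhn}. Tensor clustering also inherits the inapproximability
of vector clustering (see, e.g.,~\cite{ckl}), but those factors do not grow with
$m$. There are bad examples for particular algorithms: one is given
in~\cite{phg} for co-clustering, and Fahrbach and Ghadiri~\cite{fg} show that
the analogous factor $m$ for the higher-order SVD is tight. Such examples leave
open whether an algorithm that treats the dimensions jointly can do better. We
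know of no earlier superlinear lower bound for tensor clustering with a relaxed
metric.

\subsection{Contributions}
Our main contribution is to determine the approximability of tensor clustering
for each efficiently computable relaxed metric, up to constants depending on
$\lambda$ and assuming $\mathrm P\ne\mathrm{NP}$ (Theorem~\ref{thm:enflo}). The
answer is a classical invariant of metric geometry, which compares the diagonals
of a cube with its edges~\cite{enflo,bmw}. In particular, a linear factor is
possible for the $p$-th power of a metric exactly when the metric has Enflo type
$p$. For the loss $(x-y)^4$ on the real line, the answer is already quadratic.

We then give the exact factor that should replace the bound $2m\lambda$
of~\cite{jsb} (Theorem~\ref{thm:exact}). It is superlinear for every
$\lambda>1$. For $\lambda=1$ it shows that the metric bound $2m$ can be lowered
by one, and no further.

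Both lower bounds come from a single reduction, which turns a finite example
into NP-hardness with an arbitrarily small loss in the ratio. Its instances have
a growing number of clusters. They remain hard when nearly optimal clusterings
of the individual dimensions are supplied.

\section{Background}
We write $[n]=\{1,\dots,n\}$. Random elements of finite sets are uniform unless
stated otherwise.

\subsection{Relaxed metrics}
Let $X$ be a set with at least two elements, and let $\lambda\ge1$. A
\emph{$\lambda$-relaxed metric} is a symmetric function
$d:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal and satisfies
$d(x,y)\le\lambda(d(x,z)+d(z,y))$. For $p\ge1$, the $p$-th power of a metric is
$2^{p-1}$-relaxed. We call $d$ \emph{efficiently computable} if it can be
evaluated in polynomial time to any fixed relative precision.

\subsubsection*{Spread}
The \emph{spread} of a random variable $Y$ with finitely many values in $X$ is
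\[
\sigma(Y)=\inf_{c\in X}\E\,d(Y,c).
\]
We speak of an optimal center $c$. If the infimum is not attained, take nearly
optimal centers and pass to the limit. Being an infimum of linear functions,
$\sigma$ is concave in the law of $Y$. If $Y'$ has the same law as $Y$, then
\begin{equation}\label{eq:pair}
\E\,d(Y,Y')\le2\lambda\,\sigma(Y),\qquad\text{and}\qquad
\sigma(Y)\le\E\,d(Y,Y')\ \text{ if $Y,Y'$ are independent.}
\end{equation}

\subsubsection*{Chains}
Define $\psi=\psi_\lambda$ by $\psi(0)=0$, $\psi(1)=1$, and
\begin{equation}\label{eq:psi}
\psi(n)=\lambda\bigl(\psi(\lfloor n/2\rfloor)+\psi(\lceil n/2\rceil)\bigr)
\qquad(n\ge2).
\end{equation}
For example, $\psi_1(n)=n$ and $\psi_\lambda(3)=\lambda+2\lambda^2$.

\begin{lemma}[Chains]\label{lem:chain}
We have $n^{1+\log_2\lambda}\le\psi(n)\le\lambda\,n^{1+\log_2\lambda}$.
Moreover:
\begin{enumerate}
\item If $\dist$ is the path metric of a connected unweighted graph, then
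$\psi\circ\dist$ is a $\lambda$-relaxed metric.
\item If $d$ is $\lambda$-relaxed and $\E\,d(Y_{i-1},Y_i)\le a$ for all
$i\in[n]$, then $\E\,d(Y_0,Y_n)\le\psi(n)a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Induction gives $\psi(n+1)-\psi(n)=(2\lambda-1)\lambda^{\lfloor\log_2n\rfloor}$
for $n\ge1$. Thus $\psi$ is increasing and convex, and it interpolates the convex
function $n^{1+\log_2\lambda}$ linearly between powers of two. This gives the
lower estimate. Since $\psi(n)/n$ is nondecreasing, it is at most
$\lambda^{\lceil\log_2n\rceil}$, which gives the upper estimate. Convexity
and~\eqref{eq:psi} imply $\psi(i+j)\le\lambda(\psi(i)+\psi(j))$, which proves~(1).
For~(2), split the chain in the middle and use induction.
\end{proof}

\subsubsection*{Cubes and Enflo type}
A \emph{cube} is any map $F:\mathbb F_2^m\to X$. Let $\one_j$ be the $j$-th unit
vector and $\one$ the all-ones vector. Put
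\[
\diag(F)=\E_z\,d(F(z),F(z+\one)),\qquad
\edge(F)=\E_{z,j}\,d(F(z),F(z+\one_j)),
\]
and define
\begin{equation}\label{eq:gamma}
\Gamma_m(d)=\sup_{F\text{ nonconstant}}\frac{\diag(F)}{\edge(F)}.
\end{equation}
A cube that depends on one coordinate shows $\Gamma_m\ge m$. Walking along a
diagonal in a random order of coordinates shows $\Gamma_m\le\psi(m)$, by
Lemma~\ref{lem:chain}. A metric $\rho$ is said to have \emph{Enflo type $p$} if
$\Gamma_m(\rho^p)=O(m)$.

\subsection{Tensor clustering}
Let $\A:[n_1]\times\dots\times[n_m]\to X$ be a tensor, given by all its entries.
A clustering $\C=(\C_1,\dots,\C_m)$ consists of a partition of each $[n_j]$. Its
\emph{blocks} are the products of one cluster from each dimension. We use the
objective of~\cite{jsb}, divided by the number of entries:
\[
J(\C)=\sum_{\text{blocks }I}\frac{|I|}{n_1\cdots n_m}\;
\sigma\bigl(\text{a random entry of $\A$ in $I$}\bigr).
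\]
For $k=(k_1,\dots,k_m)$, let $\jopt(k)$ be the minimum of $J$ with at most $k_j$
clusters in dimension $j$. By concavity of $\sigma$, \emph{refining a clustering
never increases $J$}.

Let $J_j(\C_j)$ be the objective when all other dimensions are split into
singletons. This is the usual cost of clustering the slices of $\A$ along
dimension $j$ as vectors. The 1D clustering $\C_j$ has \emph{guarantee $\alpha$}
if $J_j(\C_j)$ is at most $\alpha$ times the minimum of $J_j$ over partitions
into at most $k_j$ clusters. By refinement, this implies
\begin{equation}\label{eq:oned}
J_j(\C_j)\le\alpha\jopt(k).
\end{equation}
CoTeC computes such a $\C_j$ for each $j$ and returns $(\C_1,\dots,\C_m)$.

Mettu and Plaxton~\cite{mp} give a polynomial-time algorithm for $k$-median in
finite $\lambda$-relaxed spaces, with a factor depending only on $\lambda$. The
entrywise sum of $d$ is a $\lambda$-relaxed metric on slices, and restricting
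centers to slices loses at most $2\lambda$ by~\eqref{eq:pair}. So for efficiently
computable $d$, a guarantee $\alpha_\lambda$ depending only on $\lambda$ is
available in polynomial time.

\section{Reduction and Analysis}
Fix $d$ and $m$. We call tensor clustering \emph{hard within $\gamma$} if, for
every integer $B\ge1$, it is NP-hard to distinguish
\[
\jopt(k)\le\tau\qquad\text{from}\qquad\jopt(Bk)>\gamma\tau,
\]
given $k$, a rational $\tau$, and a tensor with entries in a fixed finite subset
of $X$. This excludes the factor $\gamma$ even for algorithms that use $B$ times
as many clusters in each dimension.

\subsection{Results}

\begin{theorem}[Every relaxed metric]\label{thm:enflo}
Let $d$ be a $\lambda$-relaxed metric and $m\ge2$.
\begin{enumerate}
\item If each $\C_j$ has guarantee $\alpha$, then
$J(\C)\le2\lambda\,\Gamma_m(d)\,\alpha\,\jopt(k)$.
\item Order-$m$ tensor clustering is hard within $\Gamma_m(d)/(12\lambda^3)$.
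\end{enumerate}
Hence, if $d$ is efficiently computable and $\mathrm P\ne\mathrm{NP}$, the best
polynomial-time approximation factor is $\Theta_\lambda(\Gamma_m(d))$.
\end{theorem}

\begin{theorem}[Exact worst case]\label{thm:exact}
Let $\lambda\ge1$, $m\ge2$, $\epsilon\in(0,1)$ and $\Psi=\psi_\lambda(2m-1)$.
\begin{enumerate}
\item For every $\lambda$-relaxed metric, if each $\C_j$ has guarantee $\alpha$,
then $J(\C)\le\Psi\alpha\,\jopt(k)$.
\item There is a finite $\lambda$-relaxed space on which order-$m$ tensor
clustering is hard within $(1-\epsilon)\Psi$, even if the input includes 1D
clusterings with guarantee $1+\epsilon$. On this space there are also a tensor
and such 1D clusterings with $J(\C)>(1-\epsilon)\Psi\jopt(k)$.
\item For every fixed finite $\lambda$-relaxed space, a polynomial-time algorithm
finds a clustering with $O_{\lambda,\epsilon}(k_j)$ clusters in dimension $j$ and
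$J(\C)\le(1+\epsilon)\Psi\jopt(k)$.
\end{enumerate}
The same statements hold for the class of $p$-th powers of metrics, $p\ge1$, with
$\Psi=(2m-1)^p$.
\end{theorem}

We prove the upper bounds first, then build the reduction and apply it to two
examples. Part~(3) of Theorem~\ref{thm:exact} is proved in
Section~\ref{sec:extra}.

\subsection{Analysis: the upper bounds}
Both proofs resample one index at a time, as in the Efron--Stein
inequality~\cite{es}. Choose a block of $\C$ with probability proportional to its
size, and let $x,y$ be independent random positions in it. A \emph{$j$-fiber} is
a subset of the block obtained by fixing all indices but the $j$-th. The expected
spread of the $j$-fiber through $x$ is $J_j(\C_j)$.

\begin{proof}[Proof of Theorem~\ref{thm:enflo}(1)]
Let $F(z)$ be the entry of $\A$ whose $j$-th index is $x_j$ if $z_j=0$ and $y_j$
if $z_j=1$. Given the block, the ends of any diagonal of this cube are independent
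random positions of the block. The ends of an edge in direction $j$ are
independent random positions of a random $j$-fiber. By~\eqref{eq:pair}
and~\eqref{eq:gamma},
\[
J(\C)\le\E\diag(F)\le\Gamma_m\,\E\edge(F)
\le\Gamma_m\,\frac{2\lambda}{m}\sum_{j=1}^mJ_j(\C_j).
\]
Now use~\eqref{eq:oned}. The first inequality holds even if each block uses its
best entry as the center, so suitable centers can be found in polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(1)]
Let $x^{(j)}=(y_1,\dots,y_j,x_{j+1},\dots,x_m)$. The positions $x^{(j-1)}$ and
$x^{(j)}$ lie in one $j$-fiber; let $c_j$ be its optimal center. The chain
\[
\A(x^{(0)}),\ c_1,\ \A(x^{(1)}),\ c_2,\ \dots,\ \A(x^{(m-1)}),\ c_m
\]
has $2m-1$ steps. By~\eqref{eq:oned}, each has expected length at most
$\alpha\jopt(k)$. Given the block, $c_m$ depends only on $y$, so it is independent
of $x$. Lemma~\ref{lem:chain} therefore gives
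\[
J(\C)\le\E\,d(\A(x),c_m)\le\psi(2m-1)\,\alpha\jopt(k).
\]
For the $p$-th power of a metric, apply Minkowski's inequality to the same chain.
\end{proof}

\subsection{Analysis: from templates to hardness}\label{sec:reduction}
A \emph{template with $R$ inputs} is a finite multiset of maps
$\Phi:\Omega^R\to X$, where $\Omega$ is a finite set. For $S\subseteq[R]$, draw
$\Phi$ and the inputs outside $S$ at random. Then take the spread of $\Phi(z)$
over the inputs in $S$. Let $c(S)$ be the expectation of this spread. By
concavity, $c$ is monotone under inclusion. The template has \emph{gap
$\gamma\ge1$} if, for some $a>0$,
\[
c(\{b\})=a\ \text{ for all }b\in[R],\qquad
c(S)\ge\gamma a\ \text{ whenever }|S|=m.
\]

\begin{proposition}[Transfer]\label{prop:transfer}
For all $m\ge2$ and $\epsilon\in(0,1)$ there is an $R\ge m$ with the following
property. Suppose a relaxed metric has a template with $R$ inputs and gap
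$\gamma$. Then order-$m$ tensor clustering is hard within $(1-\epsilon)\gamma$,
even if the input includes 1D clusterings with guarantee $1+\epsilon$. There are
also a tensor and such 1D clusterings with $J(\C)>(1-\epsilon)\gamma\jopt(k)$.
\end{proposition}

In the tensor that we construct, every large cluster makes at least one input of
the template vary. A block is cheap if all $m$ dimensions choose the same input,
and expensive if they choose different ones. Making these choices agree will
amount to solving Label Cover.

\subsubsection*{Label Cover}
An instance is a biregular bipartite multigraph $(U,V,E)$ with a map
$\pi_e:[L]\to[R]$ on each edge. A labeling $\ell$ gives labels in $[R]$ to $U$ and
labels in $[L]$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The
\emph{value} is the largest fraction of edges satisfied by a labeling. For every
$\theta>0$ there are $L,R$ for which it is NP-hard to distinguish value $1$ from
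value at most $\theta$~\cite{almss,raz,feige}. Adding unused labels to $[R]$, or
taking disjoint copies, does not change the value.

A \emph{star} is a vertex $u\in U$ with a sequence of $m$ incident edges
$e_j=(u,v_j)$, repetitions allowed. In a random star, each $v_j$ is uniform in
$V$. If the value is at most $\theta$, then for all $\ell_i,\ell_j:V\to[L]$ and
$i\ne j$,
\begin{equation}\label{eq:collide}
\Pr\bigl[\pi_{e_i}(\ell_i(v_i))=\pi_{e_j}(\ell_j(v_j))\bigr]\le\theta.
\end{equation}
Indeed, label $V$ by $\ell_j$, and label each $u$ by projecting $\ell_i$ along a
random incident edge. The left side is the expected fraction of satisfied edges.
This contrast between full agreement and no pairwise agreement goes back to
Feige~\cite{feige}.

\subsubsection*{The tensor}
Put $\theta=\epsilon/(m+2)^2$ and take $L,R$ as above, with $R\ge1/\theta>m$. Fix
the template and $B$. Let $o\ne o'$ be two values taken by the template, and let
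$D$ be the largest distance between its values. Choose integers
\[
s\ge m|\Omega|^{3R}/\theta^3,\qquad q\ge B\,L!\,s^L/\theta,
\]
and let $N_0$ be the number of partitions of the set $[q]^L$. All of these are
constants. By taking disjoint copies of the instance, we may assume
\begin{equation}\label{eq:large}
|V|\ge8,\qquad \frac{N_0^2D}{|V|}\le\theta a,\qquad
\frac{\gamma a}{|V|^m}\le\frac{\theta\,d(o,o')}{8\lambda}.
\end{equation}

For $x\in[q]^L$, an edge $e$ and $b\in[R]$, let $x|_{e,b}$ be $x$ with all
coordinates outside $\pi_e^{-1}(b)$ replaced by $0$. A \emph{feature} $\omega$
consists of a star, a map $\Phi$ of the template, and arbitrary tables
$G_1,\dots,G_R:(\{0,\dots,q\}^L)^m\to\Omega$. It defines a small tensor on
$([q]^L)^m$ by
\[
\A_\omega(x_1,\dots,x_m)=\Phi(z_1,\dots,z_R),\qquad
z_b=G_b(x_1|_{e_1,b},\dots,x_m|_{e_m,b}).
\]
In a random feature, the star, $\Phi$ and all table entries are independent and
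uniform. The number $W$ of features is polynomial, and $W\ge|V|$.

We pack all the $\A_\omega$ into one tensor of the same order. Let $\K$ be a field
of characteristic two and size $Q$, with $W<Q\le2W$. Identify the features with
distinct nonzero elements of $\K$. Pad $V$ with dummy vertices to a vector space
$\bar V$ over $\mathbb F_2$, with $|\bar V|\le2|V|$. Every dimension has the index
set
\[
\K^4\times\bar V\times[q]^L,
\]
whose size we call $n$, and $k_j=n/q$. The \emph{group} of an index $(t,v,x)$ is
$g=(t,v)$, viewed as a vector over $\mathbb F_2$. The entry of $\A$ at the indices
$(t_j,v_j,x_j)_{j\in[m]}$ is defined as follows.

\medskip\noindent
\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item Suppose the inner product $\langle t_1,t_2\rangle\in\K$ is a feature
$\omega$ whose star has the endpoints $v_1,\dots,v_m$, in this order. Then the
entry is \emph{live} and equals $\A_\omega(x_1,\dots,x_m)$.
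\item Otherwise the entry is $o$ or $o'$, according to whether
$\sum_{i<j}g_i\cdot g_j\in\mathbb F_2$ is $0$ or $1$.
\end{enumerate}
\end{minipage}}

\medskip\noindent
The construction takes polynomial time. Set $w=W/(Q|\bar V|^m)$ and $\tau=wa$. A
\emph{line in direction $l$} is a set of $q$ points of $[q]^L$ that agree outside
coordinate $l$.

\begin{lemma}[Completeness]\label{lem:complete}
If the instance has value $1$, then $\jopt(k)\le\tau$. For every instance,
splitting all groups of dimension $j$ into lines in direction $1$ gives
$J_j\le\tau$.
\end{lemma}
\begin{proof}
Let $\ell$ satisfy all edges, and label the dummy vertices arbitrarily. Split each
group $(t,v)$ into lines in direction $\ell(v)$. This gives $n/q$ clusters per
dimension. Each block is either entirely live or constant.

On a live block whose star has center $u$, only the input $z_{\ell(u)}$ varies. Use
the center that is optimal when this input is uniform and $\Phi$ and the other
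inputs are given. Averaged over $\Phi$ and the tables, its cost per entry is
$c(\{\ell(u)\})=a$. Each nonzero element of $\K$ equals $\langle t_1,t_2\rangle$
with probability at most $1/Q$. The vertices match a given star with probability
$|\bar V|^{-m}$. Summing over features gives $J\le wa$.

The second claim follows in the same way, since then only $z_{\pi_{e_j}(1)}$
varies.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Let $\C$ have at most $Bn/q$ clusters in each dimension.
\begin{enumerate}
\item If the instance has value at most $\theta$, then
$J(\C)\ge(1-\epsilon+\theta)\gamma\tau$.
\item For every instance and every $j$, we have $J_j(\C_j)\ge(1-7\theta)\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(1), let $M=[m]$. For~(2), let $M=\{j\}$ and split the other dimensions into
singletons. We refine the dimensions in $M$ and bound the resulting objective from
below.

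\emph{Step 1: separating the groups.} From each cluster, remove pairs of indices
from different groups until the remainder lies in one group. Consider such a pair
in dimension $j$, with groups $g\ne g'$, and choose the other $m-1$ indices at
random. The two bits in rule~2 differ by $(g-g')\cdot\sum_{i\ne j}g_i$, which is
uniform. Each of the two entries is live with probability at most
$|\bar V|^{-(m-1)}\le1/8$. So with probability at least $1/4$ the entries are $o$
and $o'$, and their spread is at least $d(o,o')/(2\lambda)$.

Suppose that in some dimension the removed pairs contain more than $\theta n$
indices. Refine the clustering to these pairs, with singletons everywhere else.
By~\eqref{eq:large}, the objective is at least
$\theta\,d(o,o')/(8\lambda)\ge\gamma\tau$, and we are done. Otherwise, turn the
removed indices into singletons.

\emph{Step 2: extracting labels.} Call a set of $s$ points of $[q]^L$ a
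\emph{sunflower} if, in each coordinate, they are either all equal or pairwise
distinct. The Erd\H{o}s--Rado lemma~\cite{er} says that among more than
$L!(s-1)^L$ distinct $L$-element sets there are $s$ whose pairwise intersections
all coincide. Applied to the sets $\{(l,x_l):l\in[L]\}$, it shows that any set of
more than $L!\,s^L$ points contains a sunflower.

Remove sunflowers from each of the at most $Bn/q$ remainders for as long as
possible. Make each a cluster, and split what is left into singletons. This
creates at most $\theta n$ further singletons. Thus, in each dimension of $M$, all
but $2\theta n$ indices lie in sunflowers. For each sunflower, choose a coordinate
in which it varies, and give this \emph{label} to its indices. Give all other
indices the label $1$.

\emph{Step 3: decoupling the feature from the clustering.} Let $\C'$ be the refined
clustering. For a feature $\omega$ with endpoints $v_1,\dots,v_m$ and for
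$t=(t_1,\dots,t_m)$, let $J_\omega(t)$ be the objective of $\A_\omega$ under the
partitions that $\C'$ induces on the groups $(t_j,v_j)$. Blocks that are not live
are constant, so
\[
J(\C')=|\bar V|^{-m}\sum_\omega
\E_t\bigl[\,[\langle t_1,t_2\rangle=\omega]\,J_\omega(t)\bigr],
\]
where the inner brackets denote an indicator.

We use the standard analysis of the inner-product extractor~\cite{cg}. For a
nontrivial additive character $\chi$ of $\K$, the $Q^4\times Q^4$ matrix
$\chi(\langle t_1,t_2\rangle)$ has orthogonal rows, hence operator norm $Q^2$. So
$|\E f_1(t_1)f_2(t_2)\chi(\langle t_1,t_2\rangle)|\le Q^{-2}$ for all
$f_1,f_2:\K^4\to[0,1]$. Summing over the $Q-1$ nontrivial characters gives
\[
\Bigl|\E\,f_1(t_1)f_2(t_2)\bigl(Q\,[\langle t_1,t_2\rangle=\omega]-1\bigr)\Bigr|
\le1/Q.
\]
For fixed $\omega,t_3,\dots,t_m$, the value $J_\omega(t)$ depends on $t_1,t_2$ only
through two partitions of $[q]^L$. It is therefore a linear combination of at most
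$N_0^2$ products of indicators $f_1(t_1)f_2(t_2)$, with coefficients in $[0,D]$.
Since $Q>|V|$, condition~\eqref{eq:large} yields
\begin{equation}\label{eq:decouple}
J(\C')\ge w\bigl(\E_{\omega,t}J_\omega(t)-\theta a\bigr),
\end{equation}
where $\omega$ and $t$ are now independent.

\emph{Step 4: the cost of one block.} Fix the star and $t$. This fixes the
partitions, while $\Phi$ and the tables remain random. Consider a block whose
factors in $M$ are sunflowers. Let $S$ be the set of all $\pi_{e_j}(l)$ such that
$j\in M$ and the $j$-th factor varies in coordinate $l$. The inputs outside $S$ are
constant on the block, and their values are independent and uniform.

If two positions of the block differ in every dimension of $M$, then they read
different entries of $G_b$ for every $b\in S$. Their vectors $z_S$ are then
independent and uniform. At most a fraction $m/s$ of the ordered pairs of positions
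fail this condition. Hence the frequency of any given value of $z_S$ in the block
has mean $|\Omega|^{-|S|}$ and variance at most $m/s$. By Chebyshev's inequality and
a union bound, the probability that some frequency falls below $1-\theta$ times its
mean is at most $m|\Omega|^{3R}/(s\theta^2)\le\theta$.

This event is independent of $\Phi$ and of the inputs outside $S$. When it does not
occur, every center costs at least $1-\theta$ times what it costs for uniform
$z_S$. The expected spread of the block is therefore at least $(1-\theta)^2c(S)$.

\emph{Step 5: averaging.} Choose the star, $t$ and $x_1,\dots,x_m$ independently at
random, and consider the block containing $(x_1,\dots,x_m)$. Since
$|\bar V|\le2|V|$, for $j\in M$ the index $(t_j,v_j,x_j)$ lies outside the
sunflowers with probability at most $4\theta$. For fixed $(t_j,x_j)$, its label is a
function $\ell_j(v_j)$.

In case~(1), inequality~\eqref{eq:collide} shows that, with probability at least
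$1-4m\theta-m^2\theta$, all factors are sunflowers and their projected labels are
distinct. Then $|S|\ge m$ and $c(S)\ge\gamma a$. By Step~4 and~\eqref{eq:decouple},
\[
J(\C')\ge\bigl((1-4m\theta-m^2\theta)(1-\theta)^2-\theta\bigr)\gamma\tau
\ge\bigl(1-(m^2+4m+3)\theta\bigr)\gamma\tau=(1-\epsilon+\theta)\gamma\tau.
\]
In case~(2), the factor in dimension $j$ is a sunflower with probability at least
$1-4\theta$. Then $S\neq\emptyset$ and $c(S)\ge a$. This gives
$J(\C')\ge((1-4\theta)(1-\theta)^2-\theta)\tau\ge(1-7\theta)\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Hardness follows from Lemmas~\ref{lem:complete} and~\ref{lem:sound}(1). The spare
term $\theta$ allows us to round the constant $a$ in $\tau$ up to a rational. By
Lemmas~\ref{lem:complete} and~\ref{lem:sound}(2), the lines in direction $1$ have
guarantee $1/(1-7\theta)\le1+\epsilon$, and the reduction can output them.

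For the last claim, apply the construction with $L=R$ to copies of the following
instance. One vertex $u$ has $R$ neighbors, and its $i$-th edge carries the shift
$l\mapsto l+i$ modulo $R$. The value is $1$, so $\jopt(k)\le\tau$. Let $\C$ consist
of lines in direction $1$ in all dimensions. Then every label in Step~2 is $1$, and
for these labels the probability in~\eqref{eq:collide} is $1/R\le\theta$. The proof
of Lemma~\ref{lem:sound}(1) uses the value only through~\eqref{eq:collide}, so it
gives $J(\C)>(1-\epsilon)\gamma\tau$.
\end{proof}

\subsection{Analysis: the lower bounds}
It remains to construct templates, for every $R\ge m$.

\begin{proof}[Proof of Theorem~\ref{thm:enflo}(2)]
Choose a nonconstant cube $F$ with $\diag(F)\ge0.99\,\Gamma_m\edge(F)$. Let
$\sigma_r$ be the expected spread of $F$ on a random $r$-dimensional subcube. By
concavity, $\sigma_r$ is nondecreasing in $r$. By~\eqref{eq:pair},
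\begin{equation}\label{eq:ends}
0<\sigma_1\le\edge(F)/2,\qquad \diag(F)\le2\lambda\sigma_m.
\end{equation}

We first show that half of the directions suffice for a large spread. Split $[m]$
at random into sets $T,T'$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$.
Let $y$ be a random vertex, and obtain $y'$ by resampling its coordinates in $T'$.
Let $c$ be the optimal center of the subcube through $y'$ with directions $T$.
Given $T$, it depends only on the resampled coordinates, so it is independent of
$y$. Hence
\begin{equation}\label{eq:half}
\sigma_m\le\E\,d(F(y),c)\le\lambda\bigl(\E\,d(F(y),F(y'))+\E\,d(F(y'),c)\bigr)
\le\lambda(2\lambda+1)\,\sigma_{\lceil m/2\rceil}.
\end{equation}

Now take $\Omega=\mathbb F_2$ and the template
\[
\Phi_{h,y}(z)=F\Bigl(y+\sum_{b=1}^Rz_b\one_{h(b)}\Bigr),
\qquad h:[R]\to[m],\quad y\in\mathbb F_2^m.
\]
Varying the inputs in $S$ gives a uniform point of a random subcube with directions
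$h(S)$. So $c(S)=\E_h\,\sigma_{|h(S)|}$, and $a=\sigma_1$. If $|S|=m$, the expected
number of directions missed by $h(S)$ is at most $m/e$. By Markov's inequality,
$|h(S)|\ge\lceil m/2\rceil$ with probability at least $1-2/e$. Together
with~\eqref{eq:ends} and~\eqref{eq:half}, this gives
\[
\frac{c(S)}{a}\ge\Bigl(1-\frac2e\Bigr)\frac{\diag(F)/(6\lambda^3)}{\edge(F)/2}
\ge\frac{0.99\,(1-2/e)}{3\lambda^3}\,\Gamma_m.
\]
The gap is also at least $1$, by monotonicity. Apply
Proposition~\ref{prop:transfer} with $\epsilon=0.01$, and note that
$0.99^2(1-2/e)>1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(2)]
Take $R$ from Proposition~\ref{prop:transfer} for $\epsilon/2$, and an integer
$N\ge2m/\epsilon$. Let $X$ consist of the points and the axis-parallel lines of
$[N]^R$, and join each line to the points on it. In this graph, the distance between
two points is twice their Hamming distance. Put $d=\psi\circ\dist$, which is
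$\lambda$-relaxed by Lemma~\ref{lem:chain}.

The template is the single map $\Phi(z)=z$ on $[N]^R$. By symmetry, $c(\{b\})=a$ does
not depend on $b$. We have $a>0$ by~\eqref{eq:pair}, and $a\le1$ because a line can
serve as the center of its own points.

Let $|S|=m$ and fix the inputs outside $S$. Any center $c$ is within graph distance
$1$ of some point $c'$. With probability $(1-1/N)^m\ge1-\epsilon/2$, the point $z$
differs from $c'$ in every coordinate of $S$, and then $\dist(z,c)\ge2m-1$. So the gap
is at least $(1-\epsilon/2)\psi(2m-1)$, and Proposition~\ref{prop:transfer} gives both
claims. For powers of metrics, use $d=\dist^p$.
\end{proof}

In~\cite{jsb}, entries and centers are real numbers. To match that convention, name
the vertices above by integers and attach every other real as a leaf to one fixed
point. A leaf is never a better center than that point, so the template is unaffected.

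\subsection{Theorem~\ref{thm:exact} with extra clusters}\label{sec:extra}
By part~(1), it suffices to obtain a guarantee arbitrarily close to $1$ in each
dimension, using $O(k_j)$ clusters. We combine two known ideas: centers computed from
small samples~\cite{abs}, and greedy addition of centers~\cite{ht}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(3)]
Scale $d$ so that its nonzero values lie in $[1,D]$. Let $Y$ be a random element of
$X$, with any law. Write $\sigma$ for its spread and $c^*$ for an optimal center, so
that $\Pr[Y\ne c^*]\le\sigma$. Let $\hat c$ be an optimal center for $r$ independent
samples of $Y$. We claim that the expected cost of $\hat c$ exceeds $\sigma$ by at most
$8|X|D^2\sigma/\sqrt r$.

Fix $c\ne c^*$, and put $f(y)=d(y,c)-d(y,c^*)$ and $\Delta=\E f(Y)$. We may assume
$\Delta>0$. The variance of $f(Y)$ is at most $\E(f(Y)-f(c^*))^2\le4D^2\sigma$. By
Chebyshev's inequality,
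\[
\Pr[\hat c=c]\le\min\{1,\,4D^2\sigma/(r\Delta^2)\}.
\]
If $\sigma\le1/4$, then $\Delta\ge(1-\sigma)-\sigma\ge1/2$, so
$\Delta\Pr[\hat c=c]\le8D^2\sigma/r$. If $\sigma>1/4$, then
$\Delta\Pr[\hat c=c]\le2D\sqrt{\sigma/r}\le4D\sigma/\sqrt r$. Summing over $c$ proves
the claim.

Choose a constant $r$ with $8|X|D^2/\sqrt r\le\epsilon/2$. For every $r$-tuple of slices
along dimension $j$, list its entrywise optimal center. Let $Z^*$ be the optimal 1D cost
with $k_j$ clusters. Apply the claim to each entry within each optimal cluster. It shows
that the list contains $k_j$ centers of total cost at most $Z_0=(1+\epsilon/2)Z^*$.

Start from $k_j$ centers of cost at most $\alpha_\lambda Z^*$, and repeatedly add the best
center on the list. The saving from adding several centers is at most the sum of their
individual savings. So a step from cost $Z>Z_0$ saves at least $(Z-Z_0)/k_j$. After
$k_j\lceil\ln(2\alpha_\lambda/\epsilon)\rceil$ steps the cost is at most $(1+\epsilon)Z^*$.
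Assign each slice to its nearest center and apply part~(1). Optimal block centers are
found by trying all elements of $X$.
\end{proof}

\subsection{Implications}
Theorem~\ref{thm:enflo} reduces approximability to estimating $\Gamma_m$.
Table~\ref{tab:results} collects the resulting factors.

\subsubsection{Power losses on the real line}
Let $d(x,y)=|x-y|^p$. For $0<p\le2$ this is a squared Hilbert space
distance~\cite{schoenberg}. All such distances have $\Gamma_m=m$, by Enflo's
inequality~\cite{enflo}.

For $p\ge2$, let $F(z)$ be the number of ones in $z$. Then $\edge(F)=1$, and Jensen's
inequality gives $\diag(F)=\E|m-2F(z)|^p\ge m^{p/2}$. Conversely, take any cube $F$, and
let $\Delta_j=\frac12\E[F(z)-F(z+\one_j)\mid z_1,\dots,z_j]$ be its martingale
differences. Burkholder's inequality~\cite{burkholder} states that
$\|\sum_j\Delta_j\|_p\le C_p\|(\sum_j\Delta_j^2)^{1/2}\|_p$. Therefore
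\[
\diag(F)^{1/p}\le2\|F-\E F\|_p\le2C_p\Bigl(\sum_j\|\Delta_j\|_p^2\Bigr)^{1/2}
\le C_p\sqrt m\,\edge(F)^{1/p}.
\]
So $\Gamma_m=\Theta_p(m^{p/2})$. In particular, $(x-y)^4$ is an $8$-relaxed metric on
which CoTeC loses $\Theta(m^2)$. By the last claim of Proposition~\ref{prop:transfer},
this counterexample to footnote~3 of~\cite{jsb} needs no complexity assumption.

\subsubsection{Entries in a normed space}
Let $d(x,y)=\|x-y\|^p$ on a Banach space, with $1\le p\le2$. The space has
\emph{Rademacher type $p$} if $\E\|\sum_j\pm x_j\|^p\le C\sum_j\|x_j\|^p$ for all finite
sequences, with independent random signs. Ivanisvili, van Handel and Volberg~\cite{ivv}
proved that this is equivalent to Enflo type $p$. So CoTeC loses $O(m)$ if the space has
Rademacher type $p$. Otherwise, for every constant $C$ there is an order $m$ at which the
problem is hard within $Cm$. For example, the squared $\ell_1$ norm has $\Gamma_m=m^2$:
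the standard cube gives the lower bound, and Minkowski's inequality gives the upper bound.

\subsubsection{The Euclidean factor}
For any relaxed metric, choose a random $h:[R]\to[N]$. Let $\Phi_h(z)$ be $o$ or $o'$
according to the parity of the bits $z_b$ with $h(b)=1$. Then $c(S)$ is proportional to
$1-(1-1/N)^{|S|}$, so the gap tends to $m$ as $N$ grows. Every relaxed metric is therefore
hard within $m-\epsilon$. Thus the Euclidean factor $m$ of~\cite{jsb} cannot be lowered
either.

\begin{table}[ht]
\centering
\caption{Best polynomial-time factors for fixed order $m\ge2$, with the numbers of clusters
part of the input. We assume $\mathrm P\ne\mathrm{NP}$ and that $d$ is efficiently
computable.}
\label{tab:results}
\smallskip
\begin{tabular}{l|l|l}
Divergence & Factor & Proof\\ \hline
Any metric & $\Theta(m)$ & Thm.~\ref{thm:enflo}\\
$|x-y|^p$, $0<p\le2$ & $\Theta(m)$ & Thm.~\ref{thm:enflo} + \cite{enflo,schoenberg}\\
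$|x-y|^p$, $p\ge2$ & $\Theta_p(m^{p/2})$ & Thm.~\ref{thm:enflo} + \cite{burkholder}\\
$\|x-y\|^p$ in a fixed space of type $p$ & $\Theta(m)$ & Thm.~\ref{thm:enflo} + \cite{ivv}\\
$\|x-y\|_1^2$, vectors of length at least $m$ & $\Theta(m^2)$ & Thm.~\ref{thm:enflo}\\
Worst $\lambda$-relaxed metric & $\Theta_\lambda(m^{1+\log_2\lambda})$ &
Thms.~\ref{thm:enflo}, \ref{thm:exact}\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}
For a relaxed metric, the loss from clustering the dimensions separately is governed by the
cubes in the underlying space. It is linear in the order for metrics and for squared Hilbert
distances, but a relaxed triangle inequality alone allows it to reach $\psi_\lambda(2m-1)$.
When the numbers of clusters are part of the input, a simultaneous algorithm can improve on
CoTeC by at most a factor depending on $\lambda$, unless $\mathrm P=\mathrm{NP}$.

Our exact threshold applies when nearly optimal 1D clusterings are supplied or, on fixed finite
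spaces, when a constant factor more clusters is allowed. Without either, the upper bound still
contains the 1D factor $\alpha$. Whether the hardness of 1D clustering multiplies with the loss
determined here remains open. Our reduction also says nothing about a constant number of
clusters.

\end{document}
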